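# How Deep Must Hypotheses Be? Depth-*d* Circuits Have No Polynomial Certificates for Any *d* ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning of AND/OR circuits of depth $d\ge2$ from membership and equivalence queries. Polynomially many queries are known to suffice when hypotheses may have depth $d+1$. We prove, without complexity assumptions, that the extra level is necessary for every $d$. Suppose that a learner identifies depth-$d$ formulas of size $n$ on $n$ variables using at most $q$ queries and depth-$d$ hypotheses of size at most $S$, where $q,S\ge n$. Then both $\log q\cdot\log\log S$ and $\log S\cdot\log\log q$ are $\Omega(\log^2 n/d)$. For fixed $d$, polynomial-size hypotheses therefore require $2^{n^{\Omega(1)}}$ queries, and polynomially many queries require hypotheses of size $2^{n^{\Omega(1)}}$. The bounds hold for randomized learners with unlimited computation time. For $d\ge3$ they hold even if the target is a monotone formula.

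## 1 Introduction

In Angluin's model of exact learning [4], a learner identifies an unknown function by asking for its values and by proposing hypotheses, which are answered with counterexamples. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [15], and independently Hegedüs [13], showed that a class can be learned with polynomially many queries of polynomial size exactly when it has *polynomial certificates*. This means that whenever a function needs a large representation, a few of its values already exclude all small representations. (Chase and Freitag [9] give a recent treatment.) The paper [15] ends by asking which of the standard expressive classes pass this test.

Positive answers come from the ability to take an approximate majority vote. Kannan [17] and Bshouty et al. [8] showed that ANDs of ORs of candidate concepts are adequate hypotheses. This settles unrestricted formulas and circuits. For circuits of depth $d$ it yields hypotheses of depth $d+1$. In this paper we ask whether depth $d$ would do.

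The published unconditional lower bounds that we know of concern depth two. Angluin [5] showed that equivalence queries alone do not suffice for DNF, and Hellerstein, Kletenik, Sellie and Servedio [14] gave nearly tight bounds in that model. With membership queries, Hellerstein and Raghavan [16] ruled out learning $t$-term DNF by $t^{1+\epsilon}$-term DNF for some $\epsilon<1$. Arias et al. [7] determined whether several subclasses of CNF have polynomial certificates. Other hardness results concern running time and need unproved assumptions, both for DNF [3, 10] and for larger depths [19]. Depth three also presents a new obstacle: unlike DNF formulas, depth-three circuits can compute an approximate majority of their inputs [1].

Our main result is that depth-$d$ hypotheses fail at every depth $d\ge2$. For fixed $d$, if either the number of queries or the size of the hypotheses is polynomial, then the other must be $2^{n^{\Omega(1)}}$. In every case one of the two is $n^{\Omega(\log n/\log\log n)}$. The bound remains superpolynomial for $d=o(\log n/\log\log n)$. The case $d=2$ is the question about DNF raised in [15], although we do not optimize our bounds for it. For $d\ge3$ the result extends to monotone targets, whereas monotone DNF is properly learnable in polynomial time [4].

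To obtain these bounds we construct total functions that have no small depth-$d$ circuit, but that agree at each point with almost every formula drawn from a suitable distribution. The input is a matrix, and a simple local test forces its last column to be nearly constant. A random sample reveals which constant it is, yet no small set of entries proves it. We transfer this gap to depth $d$ by substituting Sipser formulas [22] for the variables. The transfer uses Håstad's block restrictions [11], followed by a one-sided lemma for the last level. Making the target reject or absorb malformed inputs is a familiar way to neutralize membership queries; Angluin and Kharitonov [6] do so with signatures.

Section 2 gives definitions. Section 3 recalls the upper bound and gives a criterion for lower bounds. Section 4 analyzes circuits for functions of Sipser formulas, and Section 5 constructs two hard functions. Section 6 derives the results on learning.

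## 2 Definitions

Logarithms are to base 2. A *circuit* consists of AND and OR gates of arbitrary positive fan-in, one of which is the output gate. Its inputs are literals and constants. Its *size* is its number of wires. The *height* of a node is the length of a longest path to it from an input. A circuit has *depth $d$* if its output gate has height at most $d$. A *formula* is a circuit whose gates have fan-out at most one. A *$t$-DNF* or *$t$-CNF* has at most $t$ literals in each term or clause.

A *membership query* returns the value of the target at a chosen point. An *equivalence query* proposes a hypothesis. The teacher either confirms that it is equivalent to the target or returns a point, of the teacher's choice, on which they differ.

Let $\mathcal F_{d,n}$ be the set of depth-$d$ formulas of size at most $n$ on $n$ variables whose output gate is an OR. A *$(q,S)$-learner* for a set of depth-$d$ targets makes at most $q$ queries, and all its equivalence queries are depth-$d$ circuits of size at most $S$. It may be randomized and may use unlimited time. For every target and every teacher, it must output some representation of the target with probability at least $1/2$.

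**Polynomial certificates [15]:** Depth-$d$ circuits have polynomial certificates if there are polynomials $p_1,p_2$ with the following property. Whenever a function $f$ on $n$ variables has no depth-$d$ circuit of size at most $p_1(m,n)$, there is a set of at most $p_2(m,n)$ points on which no depth-$d$ circuit of size at most $m$ agrees with $f$.

A function $f$ on $n$ variables is *$(d,\varepsilon)$-approximable* if there is a distribution on formulas $\varphi\in\mathcal F_{d,n}$ such that $\Pr[\varphi(z)\ne f(z)]\le\varepsilon$ for **every** $z\in\{0,1\}^n$.

## 3 Learning and Approximation

We begin with the upper bound. It follows from the method of [8, 17], with amplification as in [2], and we include the proof for comparison.

**Theorem 1** *Depth-$d$ circuits of size at most $m$ on $n$ variables can be learned with $O(nm\log(m+n))$ equivalence queries, using hypotheses of depth $d+1$ and size $O(n^2m)$.*

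**Proof:** First consider the candidates with an OR output gate that are consistent with all counterexamples so far. Let $r=2n+2$, draw $r^2$ candidates $c_{ij}$ independently and uniformly, and put $h=\bigwedge_{i\le r}\bigvee_{j\le r}c_{ij}$. After merging OR gates, $h$ has depth $d+1$.

A point accepted by at least half of the candidates is rejected by $h$ with probability at most $r2^{-r}<2^{-n}$. A point accepted by at most a $1/(2r)$ fraction is accepted by $h$ with probability at most $2^{-r}$. Hence some $h$ makes neither kind of error, and we ask that $h$. Any counterexample eliminates at least a $1/(2r)$ fraction of the candidates, of which there are initially $2^{O(m\log(m+n))}$. If none remain, run the dual procedure for AND output gates. ■

Our lower bounds use the following probabilistic form of the adversary argument in [15].

**Lemma 1** *Let $S\ge n$. Suppose that $f$ is $(d,\varepsilon)$-approximable and has no depth-$d$ circuit of size at most $S$. Then every $(q,S)$-learner for $\mathcal F_{d,n}$ satisfies $2q+2\ge1/\varepsilon$.*

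**Proof:** For each permitted hypothesis $h$, fix a point $z_h$ with $h(z_h)\ne f(z_h)$. Draw the target $\varphi$ from the approximating distribution. The teacher returns $z_h$ whenever it is a counterexample to $h$, and otherwise answers in any truthful way.

Fix the learner's coins. Imagine answering its membership queries according to $f$ and its equivalence queries with the points $z_h$, stopping if it attempts to exceed its bounds. Collect the points used. If the learner outputs a function other than $f$, add a point on which the two differ.

With probability at least $1-(q+1)\varepsilon$, the target agrees with $f$ on all these points. The actual run is then the imagined one, and its output is wrong. (An output equal to $f$ is wrong because $\varphi$ has size at most $S$.) Hence $(q+1)\varepsilon\ge1/2$. ■

## 4 Circuits for Functions of Sipser Formulas

Throughout this section, $t\ge1$ is an integer and $0<p\le1/(18t)$. Put $\lambda=p/(1-p)$. Then $8t\lambda\le9tp\le1/2$ and $(1+\lambda)^t\le1+2t\lambda\le2$.

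### 4.1 Two Encoding Arguments

Suppose that a set of variables is partitioned into blocks. A *random projection* $\rho$ makes each variable *marked* with probability $p$ and each block *live* with probability $p$, all independently. It sets unmarked variables to 1 and the marked variables of dead blocks to 0. It replaces all marked variables of a live block by one new variable belonging to that block.

The next lemma is a version of Håstad's [11], stated for projections as in [21]. The proof uses Razborov's encoding method [20], as adapted to blocks by Thapen [23].

**Lemma 2** *Except with probability at most $(9tp)^t$, a random projection turns a given $t$-DNF or $t$-CNF into a function with a decision tree of depth at most $t$.*

**Proof:** By negation it suffices to treat a DNF, whose terms we may assume consistent. Build a tree in stages. At each stage, take the first term with no literal falsified by the constants of $\rho$ or by the answers so far. If there is none, output 0. If all its variables have values, output 1. Otherwise query every live, unqueried block that contains a marked variable of the term.

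Suppose that the tree has depth greater than $t$. Fix a longest path, and cut it after the first stage at which the number $s$ of queries is at least $t$. At stage $i$, let $T_i$ be the term and $B_i$ the set of blocks queried. Let $U_i$ be the set of marked variables in these blocks that occur positively in $T_i$. Obtain $\rho'$ from $\rho$ by making all blocks in $\bigcup_iB_i$ dead and unmarking $U=\bigcup_iU_i$. Then
$$\Pr[\rho]=\lambda^{s+|U|}\Pr[\rho'].$$

For each stage we keep a record. It gives, for each block of $B_i$, a position of $T_i$ lying in that block and the answer to the query. It also gives the positions of $U_i$ in $T_i$.

The records and $\rho'$ determine $\rho$. Indeed, suppose that the blocks of stages before $i$ have been restored and given their answers, while the other blocks are as in $\rho'$. Every variable that had a value at the start of stage $i$ has the same value now, and the remaining literals of $T_i$ have become true. So $T_i$ is the first term not falsified, and its record lets us restore $B_i$.

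The sum of $\lambda^{b+|U_i|}$ over the records of a stage with $b\ge1$ blocks is at most $(2t\lambda)^b(1+\lambda)^t\le(4t\lambda)^b$. There are $2^{s-1}$ ways to divide $s$ queries into stages. For fixed records the map $\rho\mapsto\rho'$ is injective, so the failure probability is at most
$$\sum_{s\ge t}2^{s-1}(4t\lambda)^s\le(8t\lambda)^t\le(9tp)^t.\qquad ■$$

At the last level we shall need every block to stay available, so Lemma 2 will not apply. We use instead a one-sided statement, similar in spirit to the lower limits of Håstad, Jukna and Pudlák [12].

Identify a set $Z$ of variables with the assignment whose zeros are exactly $Z$. A set $P\subseteq Z$ *supports* $Z$ in a CNF $C$ if every clause has a positive literal on a variable outside $Z$ or a negative literal on a variable in $P$. Call $Z$ *exceptional* for $C$ if it satisfies $C$ but has no supporting set of size at most $t^2$.

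**Lemma 3** *Let $C$ be a $t$-CNF and $W$ a set of variables. Let $Z\subseteq W$ contain each element independently with probability $p$. Then $Z$ is exceptional with probability at most $(9tp)^t$.*

**Proof:** We take CNFs to have no tautological clauses. Write a clause as a pair $(A,N)$ of disjoint sets, holding the variables of its positive and negative literals.

Given a satisfying $Z$, start with $P_0=\emptyset$. At stage $i$, take the first clause $(A_i,N_i)$ such that $A_i\subseteq Z$ and $N_i\cap P_{i-1}=\emptyset$. Put
$$U_i=N_i\cap Z,\qquad P_i=P_{i-1}\cup A_i\cup U_i.$$
The set $U_i$ is nonempty because the clause is satisfied. When no such clause exists, the current set supports $Z$. Each stage adds at most $t$ variables, so an exceptional $Z$ produces more than $t$ stages.

In that case let $Z^*=Z\setminus(U_1\cup\dots\cup U_t)$. The sets $U_i$ are disjoint, and $A_i$ is disjoint from $U_j$ for all $j\ge i$. Therefore $(A_i,N_i)$ is the first clause with
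$$A_i\subseteq Z^*\cup U_1\cup\dots\cup U_{i-1}\quad\text{and}\quad N_i\cap P_{i-1}=\emptyset.$$
By induction, $Z$ is determined by $Z^*$ and the positions of each $U_i$ in its clause. Since $\Pr[Z]=\lambda^{\sum|U_i|}\Pr[Z^*]$, summing over the $t$ nonempty sets of positions gives the bound $((1+\lambda)^t-1)^t\le(9tp)^t$. ■

### 4.2 Upper and Lower Bounds for Compositions

Fix $n$, $d\ge2$ and $S$ such that
$$18tp\le1,\qquad S(9tp)^t\le 1/10,\tag{1}$$
and put
$$K=t^2,\qquad F=\lceil 8\ln(10n)/p^2\rceil .$$
Let $G$ be the read-once formula with $d-1$ alternating levels of gates of fan-in $F$, with an AND at the top. For a Boolean function $g$, let $g\circ G$ be the result of substituting copies of $G$, on disjoint variables, for the variables of $g$.

**Lemma 4** *Suppose that $g$ is a DNF with $s$ terms, each having at most $\ell$ literals of which at most $h$ are negative. Then $g\circ G$ has a depth-$d$ formula with an OR output gate and size at most $3s\ell F^{h+d-1}$.*

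**Proof:** The negation of $G$ is an OR of $F$ formulas, each of which is a literal or has an AND at the top. Distributing these ORs turns a term into at most $F^h$ conjunctions. After merging AND gates, each has depth $d-1$ and at most $2\ell F^{d-1}$ wires. ■

A *cell* is the conjunction of a monotone $t$-CNF and at most $K$ negative literals. The variables of these negative literals are *pinned*. An assignment that satisfies a cell still does so if any unpinned variables are raised from 0 to 1.

**Lemma 5** *Suppose that $g\circ G$ has at most $n$ variables and has a depth-$d$ circuit of size at most $S$ with an OR output gate. For every distribution $\mu$ on $g^{-1}(1)$, some cell implies $g$ and has $\mu$-probability at least $1/(2S(n+1)^K)$.*

**Proof:** We apply $d-2$ projections in turn, maintaining two properties after the $j$th:

- Every node of height at most $j$ in the circuit has a decision tree of depth at most $t$.
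- The copies of $G$ have become read-once formulas on disjoint variables. Each consists of the top $d-1-j$ levels of $G$, with bottom fan-in at least $pF/2$.

Both hold for $j=0$. For the next round, let the blocks be the inputs of the bottom gates of the copies of $G$. Suppose that these gates are ANDs; if they are ORs, exchange 0 and 1 in the projection. We exclude three events.

1. Some gate of height $j+1$ fails to get a decision tree of depth at most $t$. Each such gate is a $t$-DNF or $t$-CNF, so by Lemma 2 and (1) this has probability at most $1/10$.
2. Some block has no marked variable. This has probability at most $ne^{-p^2F/2}\le1/10$.
3. Some gate directly above the blocks has fewer than $pF/2$ live children. By the Chernoff bound this has probability at most $ne^{-pF/8}\le1/10$.

Fix a projection that avoids all three. A live AND computes its new variable, and a dead AND computes 0 and drops out of its parent. Projections do not increase decision tree depth, so both properties are preserved.

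After these rounds each copy of $G$ is an AND of at least $pF/2$ variables. Descending from the output through OR gates, we see that the circuit is an OR of at most $S$ $t$-CNFs.

Mark each remaining variable independently with probability $p$. For an assignment $y$ to the variables of $g$, let $Z(y)$ be the set of marked variables in those copies of $G$ that correspond to zeros of $y$. By Lemma 3, each fixed $Z(y)$ is exceptional for one of the CNFs with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ the $y$ for which this happens have $\mu$-measure at most $1/2$. With probability at least $9/10$, every copy has a marked variable. Fix marks with both properties.

Now replace the marked variables of each copy by the corresponding variable of $g$, and set the others to 1. The CNFs become $t$-CNFs whose OR is $g$. Given one of them and a set $P$ of at most $K$ variables of $g$, form a cell as follows. Pin $P$, discard the clauses with a negative literal in $P$, and delete the negative literals from the remaining clauses. The cell implies the CNF and hence $g$. There are at most $S(n+1)^K$ such cells.

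Finally, let $g(y)=1$, and suppose that $Z(y)$ is exceptional for none of the CNFs. Then $Z(y)$ has a supporting set of size at most $K$ in one of them. Let $P$ be the set of variables of $g$ whose copies meet that set. Then $y$ satisfies the corresponding cell. Thus the cells together have $\mu$-measure at least $1/2$. ■

## 5 Two Hard Functions

### 5.1 Smooth Matrices

Let $R=\lfloor n^{1/20}\rfloor$, let $D\ge K$ be an integer, and put $M=(K+1)(D+1)$. In both applications $n$ will be large, and we shall have
$$8M\le R,\qquad F^d\le n^{1/40}.\tag{2}$$

Let $X$ be an $R\times M$ binary matrix with columns $X_1,\dots,X_M$, and let $X_0$ be the zero column. Call $X$ *$r$-smooth* if each difference $X_j\oplus X_{j-1}$ is within Hamming distance $r$ of a constant column. The last column of a 2-smooth matrix is within distance $2M$ of a constant column. Even so, a few entries do not determine which constant it is.

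**Lemma 6** *Let $X$ be 1-smooth, and let $Q$ be a set of at most $K$ entries. Let $I$ be a set of at most $D$ rows that includes every row meeting $Q$. Then some 2-smooth $X'$ agrees with $X$ on $Q$ and has a last column that agrees with $X_M$ exactly in the rows of $I$.*

**Proof:** Divide the columns into $K+1$ intervals of length $D+1$. One of them, say $j+1,\dots,j+D+1$, misses $Q$. Define a matrix $E$ whose first $j$ columns are zero. For $h\ge0$, column $j+1+h$ of $E$ is 1 everywhere except in the first $\min(h,|I|)$ rows of $I$.

The matrix $E$ is 1-smooth. From column $j+D+1$ onward it vanishes exactly in the rows of $I$. In particular it vanishes on $Q$. Take $X'=X\oplus E$. ■

Let $a$ and $b$ be $R\times M$ matrices of variables, let $x$ be a column of $R$ variables, and write $X=a\oplus b$. Define
$$B_1=[X\text{ is not 2-smooth}],\qquad B_2=B_1\vee[x\ne X_M],$$
$$g_1(a,b)=B_1\vee \mathrm{MAJ}(X_M),\qquad g_2(a,b,x)=B_2\vee\mathrm{MAJ}(X_M).$$
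Let $f_i=g_i\circ G$. By (2) it has at most $3R^2F^d\le n$ variables. We add dummy variables to make exactly $n$, which does not affect circuit size.

Smoothness fails exactly when some difference column has at least three zeros and at least three ones. Hence $B_i$ is a DNF with $O(R^7)$ terms of at most 24 literals each. By Lemma 4 and (2), $B_i\circ G$ has a depth-$d$ formula with an OR output gate and size
$$O(R^7F^{23+d})=O(n^{7/20+13/40})\le n/2.\tag{3}$$

We can dispose at once of circuits with an AND output gate.

**Lemma 7** *Under (1) and (2), neither $f_1$ nor $f_2$ has a depth-$d$ circuit of size at most $S$ with an AND output gate.*

**Proof:** Otherwise apply Lemma 5 to $\neg g_i$, with $\mu$ concentrated on the all-zero assignment. We get a cell that contains this assignment and implies $\neg g_i$. Since $M>K$, some column of $a$ has no pinned variable. Raising three variables in that column keeps the cell satisfied and makes $B_1$ true, a contradiction. ■

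In the next two theorems $c>0$ is a sufficiently small absolute constant, $n\ge4$, and
$$2\le d\le c\log n/\log\log n.\tag{4}$$
This forces $\log n\ge2/c$, so we may treat $n$ as large. It also gives $n^{1/d}\ge(\log n)^{1/c}$.

### 5.2 A Function That Needs Very Large Circuits

**Theorem 2** *Assume (4), and let $t$ be an integer with $\log n\le t\le n^{c/d}$. Some function on $n$ variables is $(d,\,n^{-c\log n/\log t})$-approximable and has no depth-$d$ circuit of size at most $2^t$.*

**Proof:** Take $f_1$ with $p=1/(36t)$, $S=2^t$ and $D=K$. Then (1) holds. Moreover $F\le t^4$ and $M\le4t^4$, so (2) holds and $8M/R\le n^{-1/40}$.

Suppose that $f_1$ has a depth-$d$ circuit of size at most $S$. By Lemma 7 its output gate is an OR. Let $a=0$ and let $b$ be the all-one matrix. Then $X=b$ is 1-smooth and $g_1(a,b)=1$. By Lemma 5, this assignment lies in a cell that implies $g_1$.

Let $Q$ be the set of entries at which $a$ or $b$ is pinned, and let $I$ be the set of their rows. Take $X'$ from Lemma 6 and put $a'=X'\oplus b$. Since $a'$ vanishes on $Q$, the assignment $(a',b)$ satisfies the cell. But $X'$ is 2-smooth and its last column has at most $K$ ones. So $g_1(a',b)=0$, a contradiction.

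For the approximation, let $w$ be the largest odd integer with $(2F)^{2w}\le\sqrt n$. Then $w\ge\log n/(40\log t)$. In $g_1$, replace $\mathrm{MAJ}(X_M)$ by the majority of $w$ entries of $X_M$ chosen independently and uniformly. This majority depends on at most $2w$ variables, so by Lemma 4 its composition with $G$ has size at most $6w(2F)^{2w}F^{d-1}\le n/2$. Together with (3), this gives a formula in $\mathcal F_{d,n}$.

The formula is always correct where $B_1=1$. At any other point it errs with probability at most
$$2^w(2M/R)^{w/2}=(8M/R)^{w/2}\le n^{-w/80}\le n^{-c\log n/\log t}.\qquad ■$$

### 5.3 A Function That Has Very Accurate Approximations

In Theorem 2 the sample had to be small, because each negative literal costs a factor $F$ in Lemma 4. The column $x$ in $g_2$ permits large samples of positive literals. The lower bound must now use the width of the clauses in a cell. We do so by a disjoint-clause argument of the kind that Viola [24] applied to approximate majority.

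**Theorem 3** *Assume (4), and let $t$ be an integer with $1\le t\le c\log n/\log\log n$. Some function on $n$ variables is $(d,\,2^{-n^{c/t}})$-approximable and has no depth-$d$ circuit of size at most $n^{ct/d}$.*

**Proof:** Take $f_2$ with
$$p=n^{-1/(200d)},\qquad S=n^{t/(400d)},\qquad \beta=R^{-1/(4t)},\qquad D=\lceil2\beta R\rceil.$$
Both $n^{1/d}$ and $n^{1/t}$ are at least $(\log n)^{1/c}$. For small $c$ it follows that
$$90tp\le\sqrt p,\qquad F\le n^{1/(40d)},\qquad 2M/R\le16t^2\beta\le\sqrt\beta\le1/4.$$
These inequalities give (1) and (2). Also $D\ge2R^{3/4}\ge K$ and $S\ge n^{ct/d}$.

Suppose that $f_2$ has a depth-$d$ circuit of size at most $S$. Again its output gate is an OR.

Choose a set $V$ of rows by including each row independently with probability $\beta$. With probability at least $1/2$ we have $|V|\le D$. For such $V$, let $X(V)$ begin with an all-one column, change the rows of $V$ to zero one column at a time, and then stay unchanged. This matrix is 1-smooth. Let $\mu$ be the distribution of the assignment
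$$a=0,\qquad b=X(V),\qquad x=X(V)_M,$$
conditioned on $|V|\le D$. The zeros of $x$ are exactly $V$, and $g_2=1$. Let $\Gamma$ be the cell that Lemma 5 provides for $\mu$.

Let $Q$ be the set of entries at which $\Gamma$ pins $a$ or $b$. Let $I_0$ consist of the rows of $Q$ and the rows in which $\Gamma$ pins $x$. Both sets have size at most $K$. Among the assignments satisfying $\Gamma$, fix the most likely values of $b$ on $Q$ and of $x$ on $I_0$. This leaves a family $\mathcal V$ of sets $V$ whose unconditioned probability is at least
$$\eta=\frac1{4S\,(4n+4)^K}.$$

Let $b^*$ take the fixed values on $Q$ and equal 1 elsewhere. In $\Gamma$, substitute $a=0$, $b=b^*$ and the fixed values of $x$ on $I_0$. The result $\Gamma^*$ is a monotone $t$-CNF in the remaining variables of $x$. For $V\in\mathcal V$, passing from $X(V)$ to $b^*$ only raises unpinned variables. Hence $\Gamma^*$ accepts the column with zero set $V$ for every $V\in\mathcal V$. In particular it has no empty clause.

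Take a maximal family of pairwise disjoint clauses of $\Gamma^*$, say $L$ of them. Each is falsified by the random set $V$ with probability at least $\beta^t$, and these events are independent. Thus $\eta\le\exp(-L\beta^t)$. The set $I_1$ of rows occurring in these clauses meets every clause of $\Gamma^*$, and
$$|I_0|+|I_1|\le K+tR^{1/4}\ln(1/\eta)=O(R^{1/4}\log^4n)\le D.$$

Fix $V\in\mathcal V$, and apply Lemma 6 to $X(V)$, $Q$ and $I=I_0\cup(I_1\setminus V)$. Let $X'$ be the resulting matrix and $x'$ its last column. The column $x'$ has the fixed values on $I_0$. It equals 1 on $I_1$, since the ones in $I_1\setminus V$ are kept and the zeros in $I_1\cap V$ are flipped. Therefore $(0,b^*,x')$ satisfies $\Gamma$.

The matrix $a'=X'\oplus b^*$ vanishes on $Q$, so $(a',b^*,x')$ satisfies $\Gamma$ too. At this assignment $B_2=0$, and $x'$ has at most $|I|+|V|\le2D<R/2$ ones. So $g_2=0$, contradicting the fact that $\Gamma$ implies $g_2$.

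For the approximation, let $w=\lfloor1/(2\sqrt\beta)\rfloor$. Then $n^{c/t}\le w\le R$. In $g_2$, replace $\mathrm{MAJ}(X_M)$ by an OR of $w$ conjunctions, each of $w$ variables of $x$, with all variables chosen independently and uniformly. There are no negative literals here, so Lemma 4 and (3) give a formula in $\mathcal F_{d,n}$.

This formula is correct where $B_2=1$. Elsewhere $x=X_M$, and the minority value occupies at most a $\sqrt\beta$ fraction of $x$. If the majority is 1, each conjunction is true with probability at least $1/2$, so the error probability is at most $2^{-w}$. If the majority is 0, it is at most $w4^{-w}\le2^{-w}$. ■

## 6 Applications to Learning

**Theorem 4** *There is an absolute constant $c'>0$ such that the following holds for all $d\ge2$, $n\ge4$ and $q,S\ge n$. If $\mathcal F_{d,n}$ has a $(q,S)$-learner, then*
$$\log q\cdot\log\log S\ \ge\ \frac{c'\log^2n}{d}\qquad\text{and}\qquad\log S\cdot\log\log q\ \ge\ \frac{c'\log^2n}{d}.$$

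**Proof:** We take $c'=c^2/4$. Both products are at least $\log n\log\log n$, which is enough if (4) fails. So assume (4), and note that $\log(2q+2)\le2\log q\le\log^2q$.

For the first inequality let $t=\lceil\log S\rceil$, so that $\log t\le2\log\log S$. If $t>n^{c/d}$, then $\log\log S\ge c\log n/(2d)$, and the inequality follows from $q\ge n$. Otherwise Theorem 2 and Lemma 1 give $2\log q\ge c\log^2n/\log t$, which also suffices.

For the second inequality let $t=\lceil d\log S/(c\log n)\rceil$. Then $S\le n^{ct/d}$ and $t\le2d\log S/(c\log n)$. If $t>c\log n/\log\log n$, then $\log S\cdot\log\log n\ge c^2\log^2n/(2d)$, and we are done. Otherwise Theorem 3 and Lemma 1 give $\log^2q\ge n^{c/t}$. Hence
$$2\log\log q\ \ge\ \frac{c\log n}{t}\ \ge\ \frac{c^2\log^2n}{2d\log S}.\qquad ■$$

**Corollary 1** *Fix $d\ge2$ and $k\ge1$. For a $(q,S)$-learner for $\mathcal F_{d,n}$ with $q,S\ge n$:*

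1. *If $S\le n^k$, then $q\ge2^{n^{c'/(dk)}}$.*
2. *If $q\le n^k$, then $S\ge2^{n^{c'/(dk)}}$.*
3. *In all cases, $\max(q,S)\ge n^{\Omega(\log n/\log\log n)}$.*

**Corollary 2** *For every fixed $d\ge2$, depth-$d$ circuits do not have polynomial certificates. The least hypothesis depth that permits learning them with polynomially many queries of polynomial size is exactly $d+1$.*

**Proof:** Apply Theorem 2 with $t=\lceil\log^2n\rceil$. The function obtained needs depth-$d$ size greater than $n^{\log n}$. By a union bound, on every set of fewer than $n^{c\log n/\log t}$ points it agrees with a depth-$d$ formula of size at most $n$. This contradicts the definition of polynomial certificates for $m=n$. The second statement follows from Theorem 1 and Corollary 1. ■

Finally, the standard two-rail encoding [18] carries the bounds over to monotone targets.

**Theorem 5** *For $d\ge3$, Theorem 4 holds, with a smaller absolute constant, when the targets are restricted to formulas in $\mathcal F_{d,n}$ without negations. The hypotheses may still use negations.*

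**Proof:** For a function $f$ on $n$ variables, define
$$f^+(z,z')=\bigvee_i(z_i\wedge z_i')\ \vee\ \Big(f(z)\wedge\bigwedge_i(z_i\vee z_i')\Big).$$
Substituting $\bar z_i$ for $z'_i$ turns a circuit for $f^+$ into one for $f$ of the same depth and size. If $\varphi(z)=f(z)$, then $\varphi^+(z,z')=f^+(z,z')$ for every $z'$.

For $\varphi\in\mathcal F_{d,n}$, we obtain a monotone formula for $\varphi^+$ as follows. Merge adjacent OR gates and replace each $\bar z_i$ by $z'_i$. Conjoin the clauses $z_i\vee z'_i$ to each top-level disjunct, and add the terms $z_i\wedge z'_i$. The result has depth $d$, since $d\ge3$, and size $O(n^2)$.

Thus Theorems 2 and 3 hold with monotone approximating formulas after padding to $O(n^2)$ variables. This changes $\log n$ by a constant factor, and the proofs of Lemma 1 and Theorem 4 apply as before. ■

## 7 Conclusions

We have determined the hypothesis depth needed for polynomial-query learning of AND/OR circuits of each fixed depth $d\ge2$. Equivalence queries alone suffice at depth $d+1$, and membership queries cannot compensate for the loss of one level.

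We have not determined the query complexity at depth $d$. Our bounds are of the form $2^{n^{\Omega(1)}}$ when either resource is polynomial, but only quasipolynomial when both may grow. In particular, we do not know whether depth-three circuits can be properly learned with quasipolynomially many queries of quasipolynomial size.

Two further questions remain. Theorem 1 learns circuits that have an OR output gate by hypotheses of depth $d+1$ that have an AND output gate. Our argument does not decide whether this change of output gate is necessary. It also says nothing about circuits with parity gates, for which the restrictions of Section 4 are ineffective.
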